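# Bounding the Error of Approximate Backpropagation by One Gradient Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate backpropagation (Approx-BP) saves activation memory by pairing the forward pass of a network with the backward pass of a surrogate. The main theorem of Yang et al. (2024) bounds the resulting gradient error by $\alpha(\varepsilon+\sqrt{\varepsilon})$, where $\varepsilon$ is the total uniform distance between corresponding layers. We give a self-contained proof of this theorem in three estimates. The difference of the two losses is small everywhere, so a single gradient step cannot raise it much, and hence its gradient is small. This is the classical argument behind Glaeser's inequality. It removes the second derivatives, the central difference and the step-size optimization from the original proof. It also weakens the smoothness assumption and gives $\alpha$ explicitly.

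## 1 Introduction

Backpropagation (BP) stores intermediate features in order to evaluate the derivative of each layer. Yang et al. (2024) reduce this cost by evaluating the derivatives of surrogate layers while keeping the forward pass. Their main theorem, Theorem 4.1 of that paper, says that uniformly close layers produce close gradients. It makes no assumption that the derivatives of the layers are close.

The difficult part of the original proof is the passage from values to derivatives. It writes two second-order Taylor expansions, subtracts them, bounds four Hessian terms, and then chooses a direction and an optimal step length. This leads us to ask: ***does the theorem have a first-order proof with nothing to optimize?***

It does. We treat the difference of the two losses as an objective and take one step of gradient ascent on it. The gain of that step is at least a fixed multiple of the squared difference of the gradients. The forward pass limits how large the gain can be, and the theorem follows.

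This paper makes three contributions:

- We reprove the Approx-BP error bound at full strength (Theorem 4.1). The complete proof is Appendix B.1. It cites no interpolation inequality and no lemma of Yang et al.
- We show that the same proof needs only a one-sided curvature bound (Corollary 4.2), and that both terms of the error bound are necessary (Proposition 4.3).
- We note that the separate convergence theorem of Yang et al. fails as stated, and record a valid form of it (Section 5). The main proof does not depend on this.

## 2 Related Work

We review the earlier proof and the sources of the ideas used here.

### 2.1 Approximate Backward Passes

Chakrabarti & Moseley (2019) store low-precision activations for the backward pass, and Novikov et al. (2023) quantize the derivatives of activation functions. Kong et al. (2026) bound the gradient error by the sizes of perturbations injected into both passes. The closest work is Yang et al. (2024), whose bound depends only on the error in the values of the layers. We know of no proof of that theorem other than theirs.

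We keep their splitting of the error into two terms and their layerwise comparison of forward passes. We replace their central estimate.

### 2.2 Interpolation Inequalities

Landau (1913) and Hadamard (1914) bound a first derivative by the function and its second derivative. On the real line, the sharp form is $\|\phi'\|_\infty^2\le 2\|\phi\|_\infty\|\phi''\|_\infty$. The Taylor computation of Yang et al. is in effect the central-difference proof of this inequality. Glaeser (1963) gives a pointwise version for nonnegative functions, and Capuzzo Dolcetta (2009) discusses versions for semiconcave functions. Recently, Thrush et al. (2026, Lemma A.11) compared the gradients of two close smooth functions on a ball by restricting their difference to line segments.

Our central estimate is Glaeser's inequality applied to a constant minus the difference of the losses. We prove it in place and claim no novelty for the inequality itself.

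### 2.3 Descent Arguments

The progress guaranteed by one gradient step is a textbook fact (Nesterov, 2004). Bounding a gradient by the progress still available is also familiar, as in the self-bounding property of smooth losses (Srebro et al., 2010) and the theory of inexact oracles (Devolder et al., 2014). Ajalloeian & Stich (2020) use descent estimates to analyze biased stochastic gradients.

Our simplification comes from taking this step on the difference of the two losses.

## 3 Preliminary

### 3.1 Forward Passes

All vector norms are Euclidean. Let $x$ be an input and let $\theta=(\theta^1,\dots,\theta^L)\in\mathbb R^M$ be the parameters. The network $f$ and its surrogate $\widetilde f$ compute

$$
z^0=\widetilde z^0=x,\qquad z^i=h^i(z^{i-1},\theta^i),\qquad \widetilde z^i=\widetilde h^i(\widetilde z^{i-1},\theta^i)\qquad(1\le i\le L).
$$

Write $z=(z^1,\dots,z^L)$ and $\widetilde z=(\widetilde z^1,\dots,\widetilde z^L)$ for the concatenated features. For a loss $\ell$, put $F(\theta)=\ell(z^L)$ and $\widetilde F(\theta)=\ell(\widetilde z^L)$. We suppress the dependence on $x$. The distance between the networks is measured by

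$$
\varepsilon_i=\sup_{u,\theta^i}\|h^i(u,\theta^i)-\widetilde h^i(u,\theta^i)\|,\qquad \varepsilon=\sum_{i=1}^L\varepsilon_i .
$$

We assume $\varepsilon<\infty$, since otherwise the claimed bound is trivial.

### 3.2 Backward Passes

The backward pass of the surrogate is a map $\widetilde G$ of a loss value, stored features and parameters. On the surrogate's own forward pass it returns the surrogate's gradient. Approx-BP applies it to the original forward pass. There are thus three vectors:

$$
g=\nabla F(\theta),\qquad
\widetilde g=\widetilde G(\ell(\widetilde z^L),\widetilde z,\theta)=\nabla\widetilde F(\theta),\qquad
\widehat g=\widetilde G(\ell(z^L),z,\theta).
$$

The quantity to be bounded is $\|\widehat g-g\|$.

## 4 Gradient Error of Approximate Backpropagation

Section 4.1 explains the argument and states the theorem. Section 4.2 examines the sharpness of the bound. The proofs are in Appendix B.

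### 4.1 One-Step Bound

Following Yang et al., we split the error as

$$
\|\widehat g-g\|\le\|\widehat g-\widetilde g\|+\|\widetilde g-g\|.
$$

The first term compares one Lipschitz map at two nearby inputs, so it is of order $\varepsilon$. The second term is the norm of the gradient of the *loss gap* $\widetilde F-F$. If that gradient is $K$-Lipschitz, an ascent step of size $1/K$ raises the gap by at least $\|\widetilde g-g\|^2/(2K)$. The gap is of order $\varepsilon$ everywhere, so the second term is of order $\sqrt\varepsilon$.

**Theorem 4.1.** *Suppose that the following hold with constants $a\ge0$, $b\ge1$ and $c,K>0$ independent of $x$ and $\theta$.*

**A1.** $\|\widetilde G(y,u,\theta)-\widetilde G(y',u',\theta)\|\le a\,(|y-y'|+\|u-u'\|)$.

**A2.** *The loss $\ell$ is $c$-Lipschitz, and $h^i(\cdot,\theta^i)$ is $b$-Lipschitz for $i=2,\dots,L$.*

**A3.** *The functions $F$ and $\widetilde F$ are differentiable, and $\nabla(\widetilde F-F)$ is $K$-Lipschitz on $\mathbb R^M$.*

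*Put $\rho=b^{L-1}\varepsilon$. Then, for all $x$ and $\theta$,*

$$
\|\widehat g-g\|\le a(c+\sqrt L)\,\rho+\sqrt{2Kc\rho}\le\alpha\,(\varepsilon+\sqrt\varepsilon),\tag{1}
$$

*where $\alpha=\max\{a(c+\sqrt L)\,b^{L-1},\ \sqrt{2Kc\,b^{L-1}}\}$.*

This contains Theorem 4.1 of Yang et al. Assumptions A1 and A2 are theirs, with the constants named. Their third assumption is that $F$ and $\widetilde F$ are twice differentiable, with Hessians uniformly bounded in operator norm, say by $M_1$ and $M_2$. By the mean value inequality, this implies A3 with any positive $K\ge M_1+M_2$. Their conclusion is the outer inequality in (1).

An ascent step can be spoiled only by downward curvature. Half of the curvature assumption is therefore enough, at the cost of a factor $\sqrt2$.

**Corollary 4.2.** *Assume A1 and A2. Let $F$ and $\widetilde F$ be continuously differentiable, and suppose that $D=\widetilde F-F$ satisfies*

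$$
\langle\nabla D(\theta')-\nabla D(\theta),\,\theta'-\theta\rangle\ge-K\|\theta'-\theta\|^2\qquad\text{for all }x,\theta,\theta'.\tag{2}
$$

*Then $\|\widehat g-g\|\le a(c+\sqrt L)\rho+2\sqrt{Kc\rho}$.*

For example, a lower bound on $\nabla^2\widetilde F$ and an upper bound on $\nabla^2F$ suffice.

### 4.2 Sharpness of the Bound

Take $L=1$, $\ell(u)=u$, $h^1=0$ and $\widetilde h^1(x,\theta)=\phi(\theta)$. Then $a=0$, and (1) reads $\|\nabla\phi\|\le\sqrt{2K\sup|\phi|}$. This is the Landau–Hadamard inequality with its best constant. The two-term form of (1) is also necessary, even for smooth networks.

**Proposition 4.3.** *For every $\varepsilon>0$, each of the following is realized by a pair of smooth networks at distance $\varepsilon$ that satisfies A1, A2 and the Hessian bounds with $M_1+M_2\le K$.*

1. *For $a=0$ and any given $L,b,c,K$, the error at $\theta=0$ equals $\sqrt{Kc\rho}$.*
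2. *For $L=2$ and $a=b=c=K=1$, the error at $\theta=0$ equals $\frac{\sin 1}{2}\,\varepsilon$.*

Let $\varepsilon\to0$ in the first case and $\varepsilon\to\infty$ in the second. Neither $\sqrt\varepsilon$ nor $\varepsilon$ can be dropped from (1) if $\alpha$ is to depend only on $a,b,c,K,L$.

## 5 Convergence of Approximate Backpropagation

Yang et al. follow their error bound with a separate convergence statement, their Theorem 4.2, for the iteration $\theta_{t+1}=\theta_t-\eta\widehat g_t$. Here $\widehat g_t$ is computed from a fresh sample $x_t\sim\mathcal D$. We explain why that statement cannot be reproved as written.

### 5.1 A Counterexample

Their statement assumes that $\nabla F$ is $\beta$-Lipschitz, $F\ge\ell^*$, $\mathbb E_x\|\widehat g-g\|^2<\sigma^2$ and $\eta<1/(2\beta)$. It asserts that

$$
\min_{0\le t<T}\mathbb E_x\|\nabla F(\theta_t)\|^2\le\frac{4(\mathbb E_xF(\theta_0)-\ell^*)}{\eta T}+6\sigma^2.\tag{3}
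$$

Let $x$ be uniform on $\{-1,1\}$, let $f=\widetilde f=\theta-x$, and let $\ell(u)=u^2/2$. The assumptions hold with $\beta=1$, $\ell^*=0$ and $\eta=\sigma=1/4$. For $\theta_0=0$ and $T=16$, the right side of (3) is $7/8$. However, $\mathbb E_x\|\nabla F(\theta)\|^2=1+\theta^2\ge1$ for every $\theta$. The original argument takes an expectation as though $\theta_{t+1}$ were independent of $x_t$.

### 5.2 A Valid Form

The remedy is to measure the gradient of the mean loss and to account for sampling variance. The following is a case of Ajalloeian & Stich (2020, Lemma 3).

**Proposition 5.1.** *Let $J=\mathbb E_xF\ge\ell^*$ have a $\beta$-Lipschitz gradient $\nabla J=\mathbb E_xg$. Suppose that $\mathbb E_x\|\widehat g-g\|^2\le\sigma^2$ and $\mathbb E_x\|\widehat g-\mathbb E_x\widehat g\|^2\le\tau^2$ for all $\theta$. For independent samples and $0<\eta\le1/\beta$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{2(J(\theta_0)-\ell^*)}{\eta T}+\sigma^2+\eta\beta\tau^2 .
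$$

For a fixed input we have $\tau=0$, and we recover (3) with constants $2$ and $1$ in place of $4$ and $6$. Under A1–A3, one may take $\sigma=\alpha(\varepsilon+\sqrt\varepsilon)$.

## 6 Conclusion

The Approx-BP error bound follows from a forward recursion, one gradient step on the loss gap, and the triangle inequality. The proof uses only first derivatives and gives an explicit constant. As in the original theorem, the assumptions are global, and unsmoothed ReLU surrogates generally do not satisfy them.

## Impact Statement

This work concerns the proof of an existing guarantee. It introduces no training method, model or dataset.

## Appendix A. Qualitative Comparison of Proofs

Table 1 compares the two ways of bounding $\|\widetilde g-g\|$.

**Table 1. The central estimate in the two proofs.**

| | Yang et al. (2024) | This paper |
|---|---|---|
| Tool | Two Taylor expansions with Lagrange remainder, subtracted | Fundamental theorem of calculus, once |
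| Displaced points | $\theta+tq$ and $\theta-tq$ | One gradient step |
| Hessian terms to bound | Four | None |
| Variables to choose afterwards | Direction $q$ and step $t$ | None |
| Case $\widetilde g=g$ | The chosen $t$ is undefined | No exception |
| Smoothness assumed | Both losses have bounded Hessians | Their difference has a Lipschitz gradient |
| Resulting bound | $\sqrt{2(M_1+M_2)c\rho}$ | $\sqrt{2Kc\rho}$, with $K\le M_1+M_2$ |

One could instead substitute a local estimate like that of Thrush et al. (2026). That route requires a radius to be chosen, and its best choice is weaker by a factor $\sqrt2$. One could also cite the Landau–Hadamard inequality. By Section 4.2, that would amount to assuming the essential one-layer case of the theorem.

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 4.1

**Forward pass.** Fix $x$ and put $d_i=\|\widetilde z^i-z^i\|$. Both networks receive the same input, so $d_1\le\varepsilon_1$. For $i\ge2$, inserting $h^i(\widetilde z^{i-1},\theta^i)$ between $\widetilde z^i$ and $z^i$ gives $d_i\le\varepsilon_i+b\,d_{i-1}$ by A2. Since $b\ge1$, at every $\theta\in\mathbb R^M$ we have

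$$
d_i\le b^{i-1}(\varepsilon_1+\dots+\varepsilon_i)\le\rho,\qquad\text{so}\qquad\|\widetilde z-z\|\le\sqrt L\,\rho\quad\text{and}\quad|\widetilde F-F|\le c\rho.\tag{4}
$$

**One gradient step.** Now fix $\theta$. Let $D$ be whichever of the two functions $\pm(\widetilde F-F)$ is nonnegative at $\theta$, and put $v=\nabla D(\theta)=\pm(\widetilde g-g)$. By A3, the vector $\nabla D(\theta+sv)$ lies within $Ks\|v\|$ of $v$ for $s\ge0$. Since $D\le c\rho$ everywhere and $D(\theta)\ge0$,

$$
c\rho\ \ge\ D\Big(\theta+\frac vK\Big)-D(\theta)
=\int_0^{1/K}\langle\nabla D(\theta+sv),v\rangle\,ds
\ \ge\ \int_0^{1/K}(1-Ks)\|v\|^2\,ds=\frac{\|v\|^2}{2K}.\tag{5}
$$

**Backward pass.** By A1, (4) and (5),

$$
\|\widehat g-g\|\le\|\widehat g-\widetilde g\|+\|v\|\le a\,(c\rho+\sqrt L\,\rho)+\sqrt{2Kc\rho}.\tag{6}
$$

Substituting $\rho=b^{L-1}\varepsilon$ gives (1). ∎

### B.2 Proof of Corollary 4.2

Take $D=\widetilde F-F$ with no choice of sign, and put $v=\nabla D(\theta)$. Condition (2) with $\theta'=\theta+sv$ gives $\langle\nabla D(\theta+sv),v\rangle\ge(1-Ks)\|v\|^2$ for $s\ge0$. By (4), any increment of $D$ is at most $2c\rho$. Thus (5) holds with $2c\rho$ on the left, so $\|v\|\le2\sqrt{Kc\rho}$. We conclude as in (6). ∎

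### B.3 Proof of Proposition 4.3

In both examples the features are scalars and there is one scalar parameter $\theta$.

For the first, put $\omega=\sqrt{K/(c\rho)}$ and take

$$
h^1=0,\qquad\widetilde h^1(x,\theta)=\varepsilon\sin(\omega\theta),\qquad h^i(u)=\widetilde h^i(u)=bu\ \ (i\ge2),\qquad\ell(u)=cu .
$$

Then $F=0$ and $\widetilde F=c\rho\sin(\omega\theta)$, so $|\widetilde F''|\le K$. The backward pass $\widetilde G=c\rho\,\omega\cos(\omega\theta)$ depends only on $\theta$, so A1 holds with $a=0$. At $\theta=0$ the error is $c\rho\,\omega=\sqrt{Kc\rho}$.

For the second, put $\delta=\varepsilon/2$ and take

$$
h^1=\delta,\qquad\widetilde h^1=0,\qquad h^2=0,\qquad\widetilde h^2(u,\theta)=\delta\sin(u/\delta)\sin\theta,\qquad\ell(u)=u .
$$

Then $\varepsilon_1=\varepsilon_2=\delta$ and $F=\widetilde F=0$. The backward pass $\widetilde G(y,u,\theta)=\delta\sin(u^1/\delta)\cos\theta$ satisfies A1 with $a=1$. Approx-BP evaluates it at $u^1=z^1=\delta$, so at $\theta=0$ the error is $\delta\sin1$. ∎

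### B.4 Proof of Proposition 5.1

Condition on $\theta_t$, and write $p=\nabla J(\theta_t)$ and $m=\mathbb E[\widehat g_t\mid\theta_t]$. Jensen's inequality gives $\|m-p\|\le\sigma$. Since $\nabla J$ is $\beta$-Lipschitz and $\eta\beta\le1$,

$$
\begin{aligned}
\mathbb E[J(\theta_{t+1})\mid\theta_t]-J(\theta_t)
&\le-\eta\langle p,m\rangle+\frac{\beta\eta^2}{2}\big(\|m\|^2+\tau^2\big)\\
&\le\frac\eta2\big(\|m-p\|^2-\|p\|^2+\eta\beta\tau^2\big).
\end{aligned}
$$

Take expectations, sum over $t<T$, use $J\ge\ell^*$, and divide by $\eta T/2$. ∎
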